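\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{A.\!\!}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Comment}[section]

\newcommand{\nn}[1]{\|#1\|_{2,n}}
\newcommand{\supp}{\operatorname{supp}}

\title{High-Dimensional $L_2$-Boosting:\\ The LASSO Rate for Almost All Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$L_2$Boosting is a standard method for high-dimensional regression. Under a sparse eigenvalue condition, Luo, Spindler and Kueck bound its squared prediction error by a power of $s\log(p)/n$. The power is at most about $0.54$ and tends to zero as the conditioning of the design deteriorates. We show that the same algorithm, with the same type of feasible stopping rule, attains the LASSO rate $s\log(p)/n$ on all but a vanishing fraction of the possible supports. This holds for every fixed design whose sparse eigenvalues of order $n/\log p$ are bounded above and below, provided that the signal is bounded and $n/s$ exceeds a power of $\log p$. The condition number is arbitrary, and we need no incoherence, beta-min or random sign assumption. The result follows from a finite-sample bound which also covers strong signals and approximate sparsity. For the pure greedy algorithm we obtain exponential decay down to a small remainder. For correlated Gaussian designs with $p\gg s^2\log^4p$, a sample of size $Cs\log p$ suffices and the signal may be exponentially large.
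\end{abstract}

\section{Introduction}

This paper studies $L_2$Boosting, which fits a linear model by repeatedly updating the coefficient of the regressor most correlated with the current residual. Boosting goes back to Freund and Schapire (1997). The regression version is due to Friedman (2001) and B\"uhlmann and Yu (2003), and it coincides with the matching pursuit of Mallat and Zhang (1993). Its noiseless form is the pure greedy algorithm (PGA). B\"uhlmann (2006) proved that it is consistent in high dimensions.

Luo, Spindler and Kueck (2016), henceforth LSK, derived a rate of convergence for $s$-sparse models. Suppose that the sparse eigenvalues of the design are bounded above, and bounded below by $1-c$. For a bounded signal, their Theorem 2 gives the early stopped estimator a squared prediction error of order
\begin{equation}\label{eq:lsk}
\left(\frac{s\log p}{n}\right)^{\zeta^*(c)/(1+\zeta^*(c))},
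\end{equation}
up to an arbitrarily small loss in the exponent. The exponent is about $0.54$ at $c=0$ and tends to zero as $c\to1$. LASSO attains the exponent one under comparable conditions (Bickel, Ritov and Tsybakov, 2009).

The bound (\ref{eq:lsk}) covers every position of the relevant regressors among the $p$ candidates. It leaves open how boosting behaves for a typical position. We show that for every $c<1$ the exponent is one on almost all supports (Theorem \ref{thm:main} and Corollary \ref{cor:lasso}). The algorithm is unchanged, and the design is fixed and restricted only through its sparse eigenvalues. We make no claim about the exceptional supports.

LSK obtain their rate by counting how often boosting revisits a variable. Their count allows a constant share of all steps to introduce new variables. We instead split the estimation error into two parts. The first lives on the true support and only shrinks. The second collects the effect of all mistakes. Every selection of an irrelevant variable uses up a definite amount of the squared norm of the second part, even if that variable is highly correlated with a relevant one. On a typical support, very little is transferred from the first part to the second. Hence the number of mistakes is small. It need not be zero: our results cover designs in which the very first step is wrong on almost every support.

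Earlier guarantees at or near the LASSO rate change the algorithm or exclude mistakes altogether. Orthogonal boosting is treated by Ing and Lai (2011), Ing (2020) and Stankewitz (2024). The journal version of LSK (Luo, Spindler and Kueck, 2025) allows approximate sparsity and comes close to the LASSO rate with a restricted variant, while its rate for the classical algorithm still depends on the sparse eigenvalues. Under the exact recovery condition of Tropp (2004), the PGA never leaves the true support and converges exponentially (Gribonval and Vandergheynst, 2006). For general dictionaries it converges polynomially (DeVore and Temlyakov, 1996), with the sharp exponent found by Klusowski and Siegel (2023). Vogt (2018) shows that a nullspace property sufficient for LASSO does not ensure recovery by boosting. Su, Li and Liu (2026) obtain the rate $\|\beta\|_1\sqrt{\log(p)/n}$ for the boosting flow, assuming that its path is bounded in $\ell_1$.

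The idea of drawing the support at random is borrowed from the theory of sparse approximation; see Tropp (2008), Cand\`es and Plan (2009) for LASSO, and Schnass (2018) for orthogonal matching pursuit. Those papers work with small pairwise correlations and random signs. We assume neither.

Section 2 defines the model and the algorithm. Section 3 contains the approximation results, and Section 4 the statistical results. Section 5 concludes. All proofs are in the Appendix.

\medskip
\noindent\textbf{Notation:} For $z,y\in\mathbb R^n$ let $\langle z,y\rangle_n=n^{-1}\sum_iz_iy_i$ and $\nn{z}^2=\langle z,z\rangle_n$. For $u\in\mathbb R^p$ we write $\|u\|$, $\|u\|_1$ and $\|u\|_\infty$ for the Euclidean, $\ell_1$ and maximum norms, and $\|u\|_0=|\supp(u)|$. The vector $u_S$ agrees with $u$ on $S$ and vanishes elsewhere, and $e_j$ is the $j$th unit vector. We put $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$, and $a\precsim b$ means $a=O(b)$. The letter $C$ denotes large constants, which may change from line to line. They depend only on the quantities $c,\phi,\nu,c_u$ introduced below. Throughout, $p\ge3$.

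\section{$L_2$-Boosting with componentwise least squares}

We observe
\[
y=X\beta+r+\varepsilon .
\]
Here $X$ is a fixed $n\times p$ matrix with columns $X_j$ normalized by $\nn{X_j}=1$, the vector $\beta$ is sparse, $r$ is an approximation error and $\varepsilon$ is noise. The Gram matrix is $G=X'X/n$. We fix a step size $\nu\in(0,1]$; the choice $\nu=1$ gives Algorithm 1 of LSK.

\begin{algorithm}[$L_2$-Boosting]
Start from $\beta^0=0$. For $m=0,1,\ldots$:
\begin{enumerate}
\item Compute the residual $U^m=y-X\beta^m$ and the correlations $g^m=X'U^m/n$.
\item Let $j_m$ be the smallest index that maximizes $|g^m_j|$, and put $\gamma_m=g^m_{j_m}$.
\item Set $\beta^{m+1}=\beta^m+\nu\gamma_me_{j_m}$.
\end{enumerate}
\end{algorithm}

The prediction error is $V^m=X\beta+r-X\beta^m$. Each step satisfies
\begin{equation}\label{eq:rss}
\nn{U^m}^2-\nn{U^{m+1}}^2=\nu(2-\nu)\gamma_m^2 .
\end{equation}
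Therefore $m(h):=\min\{m:|\gamma_m|<h\}$ is finite for every $h>0$.

\section{Approximation Results for the Pure Greedy Algorithm}

We first state the assumptions and describe the geometry of a typical support. We then bound the number of mistakes and deduce a rate for the PGA.

\subsection{Assumptions}

Fix magnitudes $b_1\ge\dots\ge b_s>0$ and write $\|b\|^2=\sum_ib_i^2$.

\begin{definition}
A \emph{placement} is an injection $\pi:\{1,\ldots,s\}\to\{1,\ldots,p\}$. The set $\Theta(\pi)$ consists of all $\beta\in\mathbb R^p$ that vanish outside the range of $\pi$ and satisfy $|\beta_{\pi(i)}|\le b_i$ for all $i$.
\end{definition}

\begin{assumption}[Sparsity]
$\beta\in\Theta(\pi)$ for a placement $\pi$.
\end{assumption}

\begin{assumption}[SE]
There are constants $c\in(0,1)$ and $\phi\ge1$ and an integer $2\le M_0\le p$ such that
\[
(1-c)\|u\|^2\le u'Gu\le\phi\|u\|^2\qquad\text{whenever }\|u\|_0\le M_0 .
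\]
\end{assumption}

\begin{remark}
Our results hold for most placements $\pi$, uniformly over $\Theta(\pi)$. If the $b_i$ are the sorted magnitudes of a given sparse vector, they apply to most permutations of that vector. If the $b_i$ are equal, they apply to most supports and to all bounded coefficient vectors on them. In both cases the signs may be chosen after the support is known. Assumption A.2 is the design condition of LSK. It implies $|G_{jk}|\le c$ for $j\ne k$.
\end{remark}

We use the constants
\[
\kappa=1-c,\qquad c_0=\frac{\nu\kappa^2}{16},\qquad \chi=\frac{c_0}{4000\log p},
\]
and define $\zeta_0\in(0,1/2)$ by $4^{1-\zeta_0}=4-c_0\kappa/400$. A parameter $\delta\in(0,1)$ will control the fraction of exceptional placements, and we put
\[
\theta=\frac{s\log^8p}{\delta M_0}.
\]

\subsection{Typical supports}

\begin{definition}
For a threshold $t\in(0,1)$ write $G=B+E$, where $B_{jk}=G_{jk}1\{|G_{jk}|>t\}$. A set $S$ is \emph{separated} if every row of $B$ has at most one non-zero entry in the columns indexed by $S$.
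\end{definition}

The next lemma says that most of a typical support is separated, and that its small correlations have a weak joint effect.

\begin{lemma}\label{lem:random}
Suppose A.2 holds and $s\phi^2\le M_0t^2$. Let $w_1,\ldots,w_s\ge0$. For at least a fraction $1-\delta-6/p$ of the placements $\pi$ there is a set $I\subset\{1,\ldots,s\}$ such that:
\begin{itemize}
\item[(1)] $\pi(I)$ is separated;
\item[(2)] for all $h>0$ and all $u$ with $\|u\|_0\le M_0/2$,
\[
\sum_{i\in I}(b_i\wedge h)\,|(Eu)_{\pi(i)}|\le12t\log(p)\,h\|u\|_1+\frac{4\phi^2}{t\sqrt{M_0}}\,\|u\|\sum_{i=1}^s(b_i\wedge h);
\]
\item[(3)] $\displaystyle\sum_{i\notin I}w_i\le\frac{s\phi^4}{\delta t^4M_0}\sum_{i=1}^sw_i$.
\end{itemize}
\end{lemma}

\subsection{Approximation bounds}

The following deterministic lemma is the core of the paper. We state it with a noise term because it is used again in Section 4.

\begin{lemma}[Number of mistakes]\label{lem:count}
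Suppose A.2 holds. Let $\tau>0$ and $y=X\beta+\varepsilon$ with $\|X'\varepsilon/n\|_\infty\le c_0\tau/20$. Write $\beta=\bar a+\bar z$, where $\bar a$ is supported on a separated set $S$, and put $T_0=S\cup\supp(\bar z)$. Suppose that a function $A\ge0$ satisfies
\begin{equation}\label{eq:H}
\sum_{k\in S}(|\bar a_k|\wedge h)\,|(Eu)_k|\le\chi h\|u\|_1+A(h)\|u\|
\end{equation}
for all $h>0$ and all $u$ with $\|u\|_0\le M_0/2$. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_{h\in\{\tau,2\tau,4\tau,\ldots\}}\Big(\frac h\tau\Big)^{2-2\zeta_0}\,
\frac{A(h)^2\log^2p+\sum_k(|\bar z_k|\wedge h)^2}{h^2}.
\end{equation}
If $C(|T_0|+\Gamma)\le M_0$, then at most $C\Gamma$ of the first $m(\tau)$ steps select a variable outside $S$.
\end{lemma}

The two lemmas give the following rate in the noiseless case.

\begin{theorem}[PGA on a typical support]\label{thm:pga}
Suppose A.2 holds, $r=\varepsilon=0$ and $C\theta\le1$. For at least a fraction $1-\delta-6/p$ of the placements $\pi$, all $\beta\in\Theta(\pi)$ and all $m\ge0$,
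\[
\nn{V^m}^2\le e^{-m/(Cs)}\nn{V^0}^2+C\theta^{1+\zeta_0}\|b\|^2 .
\]
If $Cs\theta\le1$, the second term can be omitted.
\end{theorem}

\begin{remark}
Theorem 1 of LSK gives the decay $(s/(m+s))^{\zeta^*(c)}$, where $\zeta^*(c)$ is at most about $1.19$. They conjecture nearly exponential decay as $c\to0$. On a typical support, Theorem \ref{thm:pga} gives exponential decay for every $c$, until the remainder term is reached.
\end{remark}

\begin{remark}
Mistakes cannot be excluded when $s$ is large compared with $\sqrt{M_0}$. Take orthonormal $Z_1,\ldots,Z_p$, and set $X_1=Z_1$ and $X_k=M_0^{-1/2}Z_1+(1-M_0^{-1})^{1/2}Z_k$ for $k\ge2$. Then A.2 holds with absolute constants. Let $\beta$ be the indicator of any $s$ indices other than $1$, with $2\sqrt{M_0}<s\le M_0$. Then $g^0_1=s/\sqrt{M_0}>2\ge|g^0_k|$ for all $k\ge2$, so the first step selects an irrelevant variable.
\end{remark}

\section{Main Results}

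\subsection{$L_2$Boosting with a fixed design}

We now add noise and approximation error. Let $\sigma_n=\nn{\varepsilon}$.

\begin{assumption}
There are a known number $\psi_n>0$ and a number $\sigma>0$ such that, with probability at least $1-\alpha_n$,
\[
\max_j|\langle X_j,\varepsilon\rangle_n|\le\psi_n\sigma_n\qquad\text{and}\qquad\sigma/2\le\sigma_n\le2\sigma .
\]
With $\lambda_n:=\sigma\psi_n$, the approximation error satisfies $\nn r^2\le s\lambda_n^2$.
\end{assumption}

For i.i.d.\ $N(0,\sigma^2)$ errors the direction of $\varepsilon$ is uniform on the sphere, so $P(|\langle X_j,\varepsilon\rangle_n|>x\sigma_n)\le2e^{-nx^2/2}$. One may then take $\psi_n=2\sqrt{\log(p)/n}$, and $\alpha_n\to0$ as $n,p\to\infty$.

Fix $c_u>4$. We stop at
\begin{equation}\label{eq:stop}
\hat m=\min\{m:\ \gamma_m^2<c_u\psi_n^2\nn{U^m}^2\}.
\end{equation}
By (\ref{eq:rss}), $\hat m$ is the first $m$ with $\nn{U^{m+1}}^2/\nn{U^m}^2>1-\nu(2-\nu)c_u\psi_n^2$. This is the variance ratio rule of LSK, with their $\log(p)/n$ replaced by $\nu(2-\nu)\psi_n^2$. It uses no knowledge of $s$, $\sigma$, $c$ or $\phi$. We measure the strength of the signal by
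\[
R=\frac{\|b\|^2}{s\lambda_n^2}.
\]

\begin{theorem}\label{thm:main}
Suppose A.2 and A.3 hold. Put
\[
\bar s=\begin{cases}s&\text{if }Cs\theta\le1,\\ s\,(1+\theta R^{1-\zeta_0})&\text{otherwise,}\end{cases}
\]
and assume $C(s\log^4p+\bar s)\le M_0$ and $C\bar s\psi_n^2\le1$. Then there is a non-random set $\Pi$, containing at least a fraction $1-\delta-6/p$ of all placements, with the following property. With probability at least $1-\alpha_n$, simultaneously for all $\pi\in\Pi$ and all $\beta\in\Theta(\pi)$,
\[
\nn{V^{\hat m}}^2\le C\bar s\lambda_n^2\qquad\text{and}\qquad\|\beta^{\hat m}\|_0\le C\bar s .
\]
\end{theorem}

In the first case, which is $Cs^2\log^8p\le\delta M_0$, we obtain the LASSO rate for a signal of any size. The second case reaches almost linear sparsity. To see this, take $M_0$ of order $n/\log p$. This is the order available, with high probability, for sub-Gaussian designs with a well conditioned covariance matrix (Rudelson and Zhou, 2013).

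\begin{corollary}[LASSO rate]\label{cor:lasso}
Let $p\ge n\to\infty$. Suppose A.2 and A.3 hold with fixed $c$ and $\phi$, with $n/\log p\precsim M_0$ and with $\psi_n^2\asymp\log(p)/n$. Suppose that $\|b\|^2\precsim\sigma^2$ and
\begin{equation}\label{eq:growth}
(s\log(p)/n)^{\zeta_0}\log^8p\to0 .
\end{equation}
Then with probability at least $1-\alpha_n$, uniformly over a fraction $1-o(1)$ of the placements $\pi$ and over $\beta\in\Theta(\pi)$,
\[
\nn{V^{\hat m}}^2\precsim\frac{\sigma^2s\log p}{n}\qquad\text{and}\qquad\|\beta^{\hat m}\|_0\precsim s .
\]
\end{corollary}

\begin{remark}
Condition (\ref{eq:growth}) holds, for example, if $p$ is polynomial in $n$ and $s\le n^{a}$ for some $a<1$. The constant $\zeta_0$ is small, and we have not optimized it or the logarithms. If (\ref{eq:growth}) is weakened to $s\log^{10}(p)/n\to0$, Theorem \ref{thm:main} with $\delta=1/\log p$ still gives the LASSO rate up to a factor $\log^9p$.
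\end{remark}

\begin{remark}
There is also a gain for smaller $M_0$. Let the $b_i$ be the magnitudes of $\beta$, let $\sigma$ be fixed, and put $a^*=1/(1+\zeta^*(c))$. Up to constants, LSK assume $M_0\ge sR^{a^*+\xi_0}$ for some $\xi_0>0$, and their bound is at best $s\lambda_n^2R^{a^*}$. Under that assumption, with $\delta=1/\log p$ and $R^{\xi_0}\ge\log^9p$, we have $\bar s\precsim sR^{1-a^*}$. This is smaller than $sR^{a^*}$ by a power of $R$ whenever $\zeta^*(c)<1$, which by their Table 1 includes all $c\ge0.2$.
\end{remark}

\begin{remark}
No estimator has a better rate on most supports when $\log(p/s)\asymp\log p$. Let the errors be Gaussian, $2s\le M_0$ and $p/s\to\infty$. Let $\beta$ equal $b_1$ on a uniformly random support, where $b_1^2=\sigma^2\log(p/s)/(8\phi n)$. An estimator with squared prediction error below $\kappa sb_1^2/4$ identifies more than half of the support. A fixed guess does so with probability at most $2^s(s/p)^{s/2}\le(s/p)^{s/4}$. The mutual information between $\beta$ and $y$ is at most $n\phi sb_1^2/(2\sigma^2)=s\log(p/s)/16$. By Fano's inequality, the probability of so small an error is at most $1/4+o(1)$.
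\end{remark}

\begin{remark}
Post-$L_2$Boosting inherits the bound without a beta-min condition. If $P$ projects on the columns in $\supp(\beta^{\hat m})$, then
\[
\nn{Py-X\beta-r}^2\le\nn{V^{\hat m}}^2+\nn{P\varepsilon}^2\le\nn{V^{\hat m}}^2+4\|\beta^{\hat m}\|_0\lambda_n^2/\kappa .
\]
\end{remark}

\subsection{$L_2$Boosting with a correlated Gaussian design}

For a Gaussian design, Lemma \ref{lem:random} can be applied to the population covariance matrix, for which $M_0=p$. When $p$ is large compared with $s^2$, this removes the extra logarithms from the sample size and allows very strong signals.

\begin{theorem}\label{thm:gauss}
Let $\Sigma$ have unit diagonal and eigenvalues in $[1-c,\phi]$. Let $X$ be obtained by centering and normalizing the columns of a matrix with i.i.d.\ $N(0,\Sigma)$ rows, independent of $\varepsilon$. Suppose A.3 holds with $r=0$ and $\psi_n^2\ge\log(p)/n$. Suppose also that
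\[
Cs\psi_n^2\le1\qquad\text{and}\qquad Cs^2\log^4p\le\delta p .
\]
Then at least a fraction $1-\delta-6/p$ of the sets $T$ of size $s$ have the following property. For every $\beta$ supported on $T$ with $\|\beta\|\le e^p\lambda_n$, we have $\nn{V^{\hat m}}^2\le Cs\lambda_n^2$ with probability at least $1-\alpha_n-C/p$.
\end{theorem}

\section{Conclusion}

For almost all supports, the sparse eigenvalues enter the error of $L_2$Boosting through constants and growth conditions, while the exponent of the rate is that of LASSO. No refitting or orthogonalization is needed. We do not know the best value of $\zeta_0$ in Theorem \ref{thm:main}, nor whether the logarithms in $\theta$ can be removed.

\appendix

\section{Counting the mistakes of $L_2$Boosting}

In this appendix $y=X\beta+\varepsilon$. We write $\xi=X'\varepsilon/n$, $\alpha^m=\beta-\beta^m$ and $v_m=\nn{X\alpha^m}^2$, so that $g^m=G\alpha^m+\xi$.

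\subsection{Auxiliary results}

We begin with two standard inequalities, versions of which appear in LSK.

\begin{lemma}\label{lem:basic}
(a) $v_m-v_{m+1}\ge\nu|\gamma_m|\,(|\gamma_m|-2\|\xi\|_\infty)$.

(b) If A.2 holds and $\|\alpha^m\|_0\le q\le M_0$, then $v_m\le q\,(|\gamma_m|+\|\xi\|_\infty)^2/\kappa$.
\end{lemma}

\begin{proof}
Part (a) follows from $v_m-v_{m+1}=2\nu\gamma_m(\gamma_m-\xi_{j_m})-\nu^2\gamma_m^2$. For (b), use
\[
v_m\le\|\alpha^m\|_1\|G\alpha^m\|_\infty\le\sqrt{qv_m/\kappa}\;(|\gamma_m|+\|\xi\|_\infty).\qedhere
\]
\end{proof}

For the rest of this appendix we work under the hypotheses of Lemma \ref{lem:count}. Put $h_\ell=2^{L-\ell}\tau$ for $0\le\ell\le L$, where $L$ is so large that $h_0$ exceeds $|\gamma_0|$, $\|\bar a\|_\infty$ and $\|\bar z\|_\infty$. For $1\le\ell\le L$, \emph{stage} $\ell$ consists of the steps $m(h_{\ell-1})\le m<m(h_\ell)$; it may be empty. Within a stage we write $h=h_\ell$. Then $\|g\|_\infty<2h$ at its start, $|\gamma_m|\ge h$ at each of its steps, and $\|g\|_\infty<h$ at its end.

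Along the run we maintain a decomposition
\[
\alpha^m=a+z,\qquad\supp(a)\subset S,
\]
starting from $(\bar a,\bar z)$. It is only a device of the proof and does not affect the algorithm. At all times
\begin{equation}\label{eq:Gz}
Gz=g-\xi-Ba-Ea .
\end{equation}
Since $S$ is separated and $B_{kk}=1$, we have $(Ba)_k=a_k$ for $k\in S$. For $j\notin S$ there is at most one $k\in S$ with $B_{jk}\ne0$, and we call it the \emph{partner} of $j$. In particular, $\|Bx\|_\infty\le\|x\|_\infty$ for every $x$ supported on $S$.

The decomposition is updated by the following \emph{moves}.
\begin{itemize}
\item[(M0)] At the start of a stage, for each $k$ with $|a_k|>4h$ in turn, halve $a_k$ and add the removed half to $z_k$.
\end{itemize}
At a boosting step with $j=j_m$ and $\gamma=\gamma_m$, we change $a$ as described below. We then change $z$ so that $a+z$ changes by $-\nu\gamma e_j$.
\begin{itemize}
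\item[(M1)] If $j\in S$ and $a_j/\gamma\ge3/4$, replace $a_j$ by $a_j-\nu\gamma$.
\item[(M2)] If $j\in S$ and $a_j/\gamma<3/4$, replace $a_j$ by $(1-\nu)a_j$.
\item[(M3)] If $j\notin S$ has a partner $k$ with $\gamma G_{jk}a_k>0$, move $a_k$ towards zero by $\nu\Delta$, where
\[
\Delta=\big(|a_k|-(1-|G_{jk}|)|\gamma|\big)\vee0 .
\]
\item[(M4)] In all other cases, leave $a$ unchanged.
\end{itemize}
A move of type M1 does not change $z$. We call all other moves \emph{costly}. The \emph{size} of a costly move is $\mu=2h$ for M0 and $\mu=|\gamma|$ otherwise. Thus $\mu\ge h$, and $\|g\|_\infty\le\mu$ just before the move. Every step that selects a variable outside $S$ is costly.

\begin{lemma}\label{lem:moves}
(a) Throughout a stage, $|a_k|\le8(|\bar a_k|\wedge h)$, and the total variation of $a_k$ over the stage is at most $16(|\bar a_k|\wedge h)$. After the moves M0, $\|a\|_\infty\le4h$.

(b) Consider a costly move of size $\mu$ from the state $(a,z)$, and let $w$ be the change in $z$. Then $\|w\|_0\le2$, $\|w\|_1\le5\mu$, and
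\[
\nn{X(z+w)}^2-\nn{Xz}^2\le-\tfrac12c_0\mu^2-2w'Ea .
\]
\end{lemma}

\begin{proof}
(a) The moves M0, M2 and M3 shrink a coordinate of $a$ without changing its sign. The move M1 changes $a_j$ by $\nu|\gamma|$ and lowers $|a_j|$ by at least $\nu|\gamma|/2$, because $a_j/\gamma\ge3/4$. So $|a_k|$ never increases, and its total variation over a stage is at most twice its absolute value at the start. If $\|a\|_\infty\le8h_\ell$ at the start of stage $\ell$, then $\|a\|_\infty\le4h_\ell=8h_{\ell+1}$ after the moves M0. The claims follow by induction on $\ell$.

(b) The bounds on $\|w\|_0$ and $\|w\|_1$ follow from (a). By (\ref{eq:Gz}), the left-hand side equals $J-2w'\xi-2w'Ea$, where
\[
J=2w'(g-Ba)+w'Gw .
\]
We have $2|w'\xi|\le10\mu\cdot c_0\tau/20\le c_0\mu^2/2$. It therefore suffices to show that $J\le-c_0\mu^2$.

For M0 we have $w=a_ke_k/2$, $|g_k|<2h$ and $|a_k|>4h$. Hence
\[
J=a_kg_k-\tfrac34a_k^2\le-\tfrac14a_k^2\le-\mu^2 .
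\]

For M2 we have $w=-\nu(\gamma-a_j)e_j$, so $J=-\nu(2-\nu)(\gamma-a_j)^2\le-\nu\gamma^2/16$.

For M4 we have $w=-\nu\gamma e_j$ and $\gamma(Ba)_j\le0$, so $J\le-\nu\gamma^2$.

For M3, after changing the signs of $X_j$ and $X_k$ if necessary, we may assume that $\gamma$, $a_k$ and $\rho=G_{jk}$ are positive. Then $w=\nu(\Delta e_k-\gamma e_j)$. The greedy choice of $j$ gives $g_k\le\gamma$. Using $\nu^2\le\nu$, and then $a_k\le\Delta+(1-\rho)\gamma$, we obtain
\begin{align*}
J/\nu&\le2\Delta(\gamma-a_k)-2\gamma(\gamma-\rho a_k)+\Delta^2-2\rho\gamma\Delta+\gamma^2\\
&=-\gamma^2+2\rho\gamma a_k-\Delta^2\\
&\le-(1-\rho)^2\gamma^2-(\Delta-\rho\gamma)^2 .
\end{align*}
Since $\rho\le c$, this is at most $-\kappa^2\gamma^2$.
\end{proof}

It remains to sum the terms $w'Ea$. This needs care, because $a$ depends on the past of the run and a variable may be selected many times. We use a dyadic decomposition in time, as in the proof of the Rademacher--Menshov inequality. A coordinate is \emph{in use} if it belongs to $T_0$ or has been selected.

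\begin{lemma}\label{lem:stage}
Suppose a stage has $N\le M_0/2$ costly moves, and at most $M_0/2$ coordinates are in use at its end. Let $z^{\rm start}$ and $z^{\rm end}$ be the values of $z$ before and after all moves of the stage. Then
\[
\nn{Xz^{\rm end}}^2\le\nn{Xz^{\rm start}}^2-\tfrac14c_0Nh^2+CA(h)^2\log^2p .
\]
\end{lemma}

\begin{proof}
Assume $N\ge1$ and write $A=A(h)$. Number the costly moves $0,\ldots,N-1$. Let $\mu_i$ be the size of move $i$, and let $(a^{[i]},z^{[i]},g^{[i]})$ be the state just before it. For $i<0$ use the state at the start of the stage, and for $i\ge N$ the state at its end; in both cases put $\mu_i=0$. Let $D=\sum_i\mu_i^2\ge Nh^2$. Then
\begin{equation}\label{eq:tv}
\|g^{[i]}\|_\infty\le2h+\mu_i,\qquad\|z^{[i+1]}-z^{[i]}\|_1\le5\mu_i,\qquad h\sum_i\mu_i\le D .
\end{equation}
For an integer $d\ge1$ write $\nabla_dz^{[i]}=z^{[i+d]}-z^{[i]}$, and similarly for $a$ and $g$. Define
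\[
H_d=\frac1d\sum_{i\in\mathbb Z}(\nabla_dz^{[i]})'Ea^{[i]},\qquad
Q_d=\frac1d\sum_{i\in\mathbb Z}\|\nabla_dz^{[i]}\|^2 .
\]
Lemma \ref{lem:moves}(b) gives
\begin{equation}\label{eq:sum}
\nn{Xz^{\rm end}}^2\le\nn{Xz^{\rm start}}^2-\tfrac12c_0D+2|H_1| .
\end{equation}

\emph{Step 1: a bilinear bound.} Let $(x^i)_{i\in\mathbb Z}$ be vectors supported on $S$. Suppose that on each residue class modulo $d$ we have $\sum_i|x^i_k|\le16(|\bar a_k|\wedge h)$ for all $k$. We claim that
\begin{equation}\label{eq:bilinear}
\Big|\frac1d\sum_i(\nabla_dz^{[i]})'Ex^i\Big|\le16\big(5\chi D+A\sqrt{Q_d}\big).
\end{equation}
Fix a residue class and take independent random signs $\varsigma_i$. Summing over the class, put $u=\sum\varsigma_i\nabla_dz^{[i]}$ and $x=\sum\varsigma_ix^i$. The contribution of the class to the sum in (\ref{eq:bilinear}) is $\mathbb E[u'Ex]$. The vector $u$ is supported on the coordinates in use, so (\ref{eq:H}) gives
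\[
|u'Ex|\le16(\chi h\|u\|_1+A\|u\|).
\]
By (\ref{eq:tv}), $h\|u\|_1\le5D$. Also, $\mathbb E\|u\|^2$ is the sum of $\|\nabla_dz^{[i]}\|^2$ over the class. Averaging over the $d$ classes and applying the Cauchy--Schwarz inequality proves (\ref{eq:bilinear}).

\emph{Step 2: a bound on $Q_d$.} By A.2 and (\ref{eq:Gz}),
\[
\kappa Q_d\le\frac1d\sum_i(\nabla_dz^{[i]})'\big(\nabla_dg^{[i]}-B\nabla_da^{[i]}-E\nabla_da^{[i]}\big).
\]
We have $\|\nabla_dg^{[i]}-B\nabla_da^{[i]}\|_\infty\le20h+\mu_i+\mu_{i+d}$. So the first two terms contribute at most
\[
\frac5d\sum_{l=0}^{d-1}\sum_i\mu_{i+l}\,(20h+\mu_i+\mu_{i+d})\le110D .
\]
By Lemma \ref{lem:moves}(a), the bound (\ref{eq:bilinear}) applies to the third term with $x^i=\nabla_da^{[i]}$. Hence $\kappa Q_d\le190D+16A\sqrt{Q_d}$, and so $\sqrt{Q_d}\le16(A+\sqrt D)/\kappa$. For every $d$, the right-hand side of (\ref{eq:bilinear}) is therefore at most
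\[
\Lambda:=80\chi D+256A(A+\sqrt D)/\kappa .
\]

\emph{Step 3: summing over scales.} From $\nabla_{2d}z^{[i]}=\nabla_dz^{[i]}+\nabla_dz^{[i+d]}$ we obtain
\[
H_d-H_{2d}=\frac1{2d}\sum_i(\nabla_dz^{[i]})'E\big(a^{[i]}-a^{[i-d]}\big).
\]
Thus $|H_d-H_{2d}|\le\Lambda$ by (\ref{eq:bilinear}). If $d\ge N$, each residue class contains at most two indices with $\nabla_dz^{[i]}\ne0$. Apply (\ref{eq:bilinear}) with $x^i=a^{[i]}$ at these indices and $x^i=0$ elsewhere. This gives $|H_d|\le\Lambda$. Since $N\le p/2$, it follows that
\[
|H_1|\le(1+\lceil\log_2N\rceil)\Lambda\le3\Lambda\log p .
\]
Finally, $480\chi\log p=0.12c_0$. The inequality between arithmetic and geometric means therefore yields $2|H_1|\le c_0D/4+CA^2\log^2p$. Inserting this in (\ref{eq:sum}) completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:count}}

Let $N_\ell$ be the total number of costly moves in stages $1,\ldots,\ell$. Let $Y_\ell=\nn{Xz}^2/h_\ell^2$, with $z$ taken at the end of stage $\ell$. For $\ell=0$ take $N_0=0$ and $z=\bar z$. Put
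\[
F_\ell=C_1h_\ell^{-2}\Big\{A(h_\ell)^2\log^2p+\sum_k(|\bar z_k|\wedge h_\ell)^2\Big\},
\]
where $C_1$ is a large constant. Then $Y_0\le F_0$. We first suppose that stages $1,\ldots,\ell$ satisfy the hypotheses of Lemma \ref{lem:stage}, and verify this at the end. That lemma gives
\begin{equation}\label{eq:rec1}
Y_\ell\le4Y_{\ell-1}-\tfrac14c_0(N_\ell-N_{\ell-1})+F_\ell .
\end{equation}

Next we bound $Y_\ell$ in terms of $N_\ell$. Consider the end of stage $\ell$. Let $W$ consist of the coordinates of $z$ that have been changed so far and those with $|\bar z_k|>h$. Then $z_{W^c}=\bar z_{W^c}$, and
\[
h^2|W|+\|\bar z_{W^c}\|^2\le2N_\ell h^2+\sum_k(|\bar z_k|\wedge h)^2,\qquad
\|\bar z_{W^c}\|^2\le\sum_k(|\bar z_k|\wedge h)^2 .
\]
At this time $\|g-\xi-Ba\|_\infty\le6h$. By (\ref{eq:Gz}), (\ref{eq:H}) and $8\chi\le1$,
\[
\nn{Xz}^2=z_W'Gz+z_{W^c}'Gz\le\big(7h\sqrt{|W|}+8A(h)\big)\|z\|+\sqrt\phi\,\|\bar z_{W^c}\|\,\nn{Xz}.
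\]
Use $\|z\|\le\nn{Xz}/\sqrt\kappa$, divide by $\nn{Xz}$ and square. Since $3\cdot49\cdot2<299$, we get
\begin{equation}\label{eq:rec2}
Y_\ell\le299N_\ell/\kappa+F_\ell .
\end{equation}
This also holds for $\ell=0$.

Put $\Psi_\ell=Y_\ell+c_0N_\ell/4$ and $\omega=c_0\kappa/400$. By (\ref{eq:rec2}), $\Psi_\ell\le300N_\ell/\kappa+F_\ell$, that is, $\tfrac34c_0N_\ell\ge\omega(\Psi_\ell-F_\ell)$. Hence (\ref{eq:rec1}) implies
\[
\Psi_\ell\le4\Psi_{\ell-1}-\tfrac34c_0N_{\ell-1}+F_\ell\le(4-\omega)\Psi_{\ell-1}+F_{\ell-1}+F_\ell .
\]
Recall that $4-\omega=4^{1-\zeta_0}$. Iterating gives
\[
\Psi_\ell\le2\sum_{i=0}^\ell4^{(1-\zeta_0)(\ell-i)}F_i\le2\sum_{i=0}^\ell(h_i/\tau)^{2-2\zeta_0}F_i\le2C_1\Gamma .
\]
Therefore $N_\ell\le C_2\Gamma$, where $C_2=8C_1/c_0$.

It remains to verify the hypotheses of Lemma \ref{lem:stage}, which we do by induction. Suppose they hold before stage $\ell$. Then $N_{\ell-1}\le C_2\Gamma$, so at most $q=|T_0|+C_2\Gamma$ coordinates are in use at the start of stage $\ell$. By Lemma \ref{lem:basic}(b), $v_m\le9qh^2/\kappa$ at that time. By Lemma \ref{lem:basic}(a), each step of the stage lowers $v_m$ by at least $\nu h^2/2$. The stage thus has at most $18q/(\nu\kappa)$ steps, and at most $q$ moves of type M0. Both its number of costly moves and the number of coordinates in use at its end are at most $19q/(\nu\kappa)$. This is at most $M_0/2$ if the constant in Lemma \ref{lem:count} is large enough.

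We conclude that $N_L\le C_2\Gamma$. Every selection outside $S$ is costly, so the lemma follows. \qed

\section{Proofs for Section 3}

The proof of Lemma \ref{lem:random} follows the symmetrization approach to random submatrices, which goes back to Bourgain and Tzafriri (1987). We use the symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) in the following combined form. Let $k_i$ be i.i.d.\ elements of a finite set, let $\varsigma_i$ be independent random signs, and let $\mathcal F$ be a bounded class of functions on that set. For every convex increasing $\Phi:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{eq:LT}
\mathbb E\,\Phi\Big(\sup_{f\in\mathcal F}\Big|\sum_i\big(|f(k_i)|-\mathbb E|f(k_i)|\big)\Big|\Big)
\le\mathbb E\,\Phi\Big(4\sup_{f\in\mathcal F}\Big|\sum_i\varsigma_if(k_i)\Big|\Big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:random}]
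\emph{Step 1: deterministic bounds.} The $M_0$ largest entries of a row of $G$, in absolute value, include the diagonal entry. By A.2 their squares sum to at most $\phi^2$. Hence
\begin{equation}\label{eq:var}
\frac1p\sum_kE_{jk}^2\le\frac{\phi^2}{M_0}\qquad\text{for all }j .
\end{equation}
Since $M_0t^2\ge\phi^2$, all non-zero entries of a row of $B$ are among these $M_0$ entries. A row of $B$ therefore has at most $\phi^2/t^2$ non-zero entries and $\ell_1$-norm at most $\phi^2/t$. As $B$ is symmetric, its operator norm is at most $\phi^2/t$.

Let $M'=\lfloor M_0/2\rfloor\ge M_0/3$. Every $M'\times M'$ submatrix of $G$ has operator norm at most $\phi$, so every such submatrix of $E$ has operator norm at most $2\phi^2/t$. The mean of the $|(Eu)_k|$ is at most the mean of the $M'$ largest of them. Therefore
\begin{equation}\label{eq:mean}
\frac1p\|Eu\|_1\le\frac{2\phi^2}{t\sqrt{M'}}\|u\|\le\frac{4\phi^2}{t\sqrt{M_0}}\|u\|\qquad\text{if }\|u\|_0\le M_0/2 .
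\end{equation}

\emph{Step 2: claims (1) and (3).} Draw $k_1,\ldots,k_s$ independently and uniformly from $\{1,\ldots,p\}$. Put $\pi(i)=k_i$ whenever the value $k_i$ occurs only once. Assign the other indices to distinct remaining positions, uniformly at random. The law of $\pi$ is invariant under permutations of $\{1,\ldots,p\}$, so $\pi$ is a uniformly distributed placement.

Exclude $i$ from $I$ if, for some $i'\ne i$, a row of $B$ is non-zero in both column $k_i$ and column $k_{i'}$. This excludes all repeated values. Thus $\pi(i)=k_i$ on $I$, and $\pi(I)$ is separated. Each index is excluded with probability at most $s(\phi^2/t^2)^2/p$, and $p\ge M_0$. By Markov's inequality, (3) holds with probability at least $1-\delta$.

\emph{Step 3: claim (2).} For $l\le s$ let
\[
Z_l=\sup_{\|u\|_1\le1}\Big|\sum_{i\le l}\Big(|(Eu)_{k_i}|-\frac1p\|Eu\|_1\Big)\Big| .
\]
Apply (\ref{eq:LT}) with $\Phi(x)=e^{x/(4t)}$. We have $|E_{jk}|\le t$, and $\cosh x\le1+x^2$ for $|x|\le1$. Together with (\ref{eq:var}), this gives
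\[
\mathbb Ee^{Z_l/(4t)}\le\mathbb E\exp\Big(\max_j\Big|\sum_{i\le l}\varsigma_iE_{jk_i}\Big|\Big/t\Big)
\le2p\exp\Big(\frac{s\phi^2}{M_0t^2}\Big)\le2ep .
\]
By Markov's inequality and a union bound, $\max_{l\le s}Z_l\le12t\log p$ with probability at least $1-6/p$. The weights $b_i\wedge h$ are non-increasing in $i$ and lie in $[0,h]$. On this event, summation by parts gives, for all $h$ and $u$,
\[
\sum_{i=1}^s(b_i\wedge h)|(Eu)_{k_i}|\le12t\log(p)\,h\|u\|_1+\frac1p\|Eu\|_1\sum_{i=1}^s(b_i\wedge h).
\]
Dropping the terms with $i\notin I$ on the left and using (\ref{eq:mean}) proves (2).
\end{proof}

We next evaluate $\Gamma$ for a typical placement. Splitting the sum at $h=x$ and summing two geometric series shows that, for $x\ge0$,
\begin{equation}\label{eq:geom}
\sum_{h\in\{\tau,2\tau,\ldots\}}\Big(\frac h\tau\Big)^{2-2\zeta_0}\frac{(x\wedge h)^2}{h^2}
\le C\Big\{\Big(\frac x\tau\Big)^{2-2\zeta_0}\wedge\Big(\frac x\tau\Big)^2\Big\}.
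\end{equation}

\begin{lemma}\label{lem:typical}
Suppose A.2 holds and $Cs\log^4p\le M_0$. Take $t=\chi/(24\log p)$. For at least a fraction $1-\delta-6/p$ of the placements $\pi$, there are a separated subset $S$ of the range of $\pi$ and a function $A$ with the following property. For all $\beta\in\Theta(\pi)$ and $\tau>0$, the choice $\bar a=\beta_S$, $\bar z=\beta-\beta_S$ satisfies (\ref{eq:H}) and
\[
\Gamma\le C\theta s\Big(\frac{\|b\|^2}{s\tau^2}\Big)^{1-\zeta_0}.
\]
If $Cs\theta\le1$, the same holds with $\Gamma=0$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:random} with $w_i=b_i^{2-2\zeta_0}$, and put $S=\pi(I)$. Then (\ref{eq:H}) holds with $A(h)=4\phi^2t^{-1}M_0^{-1/2}\sum_i(b_i\wedge h)$. Since $1/t\le C\log^2p$, the Cauchy--Schwarz inequality and claim (3) give
\[
A(h)^2\log^2p\le C\theta\sum_i(b_i\wedge h)^2,\qquad\sum_{i\notin I}w_i\le C\theta\sum_iw_i .
\]
By (\ref{eq:geom}), $\Gamma\le C\theta\sum_i(b_i/\tau)^{2-2\zeta_0}$. Jensen's inequality gives the stated bound.

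If $Cs\theta\le1$, take $w_i=1$ instead. The right-hand side of claim (3) is then less than one, so $I=\{1,\ldots,s\}$ and $\bar z=0$. The first term in claim (2) equals $\chi h\|u\|_1/2$. The second is at most $4\phi^2st^{-1}M_0^{-1/2}h\|u\|_1\le\chi h\|u\|_1/2$. So (\ref{eq:H}) holds with $A=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pga}]
Take a placement as in Lemma \ref{lem:typical}, and define $\tau$ by $s\tau^2=\theta^{1/(1-\zeta_0)}\|b\|^2$. Then $\Gamma\le Cs$, so Lemma \ref{lem:count} gives $\|\alpha^m\|_0\le Cs$ for $m\le m(\tau)$. For these $m$, Lemma \ref{lem:basic} gives $v_m\le Cs\gamma_m^2$ and $v_{m+1}\le(1-\nu/(Cs))v_m$. For $m\ge m(\tau)$,
\[
v_m\le v_{m(\tau)}\le Cs\tau^2\le C\theta^{1+\zeta_0}\|b\|^2 .
\]
If $Cs\theta\le1$, then $\Gamma=0$ for every $\tau$, and we let $\tau\to0$.
\end{proof}

\section{Proofs for Section 4}

We work on the event in A.3. Since $c_u>4$, we can fix $\eta\in(0,1/8]$ with $\sqrt{c_u}(1-\eta)(1/2-2\eta)\ge1$. Put $\tau_0=\sqrt{c_u}(1-\eta)\psi_n\sigma_n$. Then
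\begin{equation}\label{eq:tau0}
\lambda_n\le2\psi_n\sigma_n\le\tau_0\le2\sqrt{c_u}\,\lambda_n,\qquad\|X'\varepsilon/n\|_\infty\le(1/2-2\eta)\tau_0 .
\end{equation}
We use the notation of Appendix A with $r+\varepsilon$ in the role of the noise. Thus $\xi=X'(r+\varepsilon)/n$ and $V^m=X\alpha^m+r$.

\subsection{The stopping rule}

\begin{lemma}\label{lem:stop}
Suppose $\|\xi\|_\infty\le(1/2-\eta)\tau_0$ and $\nn r^2\le\bar s\lambda_n^2$. Let $C_3\ge1$ be a constant, let $\tau_0\le\tau\le C_3\tau_0$, and suppose that
\begin{equation}\label{eq:vm}
v_m\le C_3\bar s\,(\gamma_m^2\vee\tau^2)\qquad\text{for all }m\le m(\tau).
\end{equation}
If $C\bar s\psi_n^2\le1$, then $\nn{V^{\hat m}}^2\le C\bar s\lambda_n^2$ and $\hat m\le m(\tau)+C\bar s$. Here $C$ may depend on $C_3$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:basic}(a), each step before $m(\tau_0)$ lowers $v_m$ by at least $2\eta\nu\tau_0^2$. By (\ref{eq:vm}), $v_{m(\tau)}\le C\bar s\lambda_n^2$. Hence $m(\tau_0)\le m(\tau)+C\bar s$, and $v_m\le C\bar s\lambda_n^2$ for $m(\tau)\le m\le m(\tau_0)$. At $m=m(\tau_0)$,
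\[
\nn{U^m}\ge\sigma_n-\nn r-\sqrt{v_m}\ge\sigma_n-C\sqrt{\bar s}\,\psi_n\sigma\ge(1-\eta)\sigma_n .
\]
So $|\gamma_m|<\tau_0\le\sqrt{c_u}\psi_n\nn{U^m}$ at this step, which shows that $\hat m\le m(\tau_0)$.

If $\hat m\ge m(\tau)$, we already have $v_{\hat m}\le C\bar s\lambda_n^2$. Otherwise $|\gamma_{\hat m}|\ge\tau$, and (\ref{eq:vm}) and (\ref{eq:stop}) give
\[
v_{\hat m}\le3C_3c_u\bar s\psi_n^2\big(v_{\hat m}+\nn r^2+\sigma_n^2\big).
\]
The factor in front of the bracket is at most $1/2$, so again $v_{\hat m}\le C\bar s\lambda_n^2$. Finally, $\nn{V^{\hat m}}^2\le2v_{\hat m}+2\nn r^2$.
\end{proof}

\subsection{Proofs for fixed designs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Pi$ be the set of placements in Lemma \ref{lem:typical}. Fix $\pi\in\Pi$ and $\beta\in\Theta(\pi)$.

We first move into the coefficients the part of $r$ that is correlated with the regressors. Let $\tilde\beta$ minimize $\nn{r-Xu}^2+\eta^2\tau_0^2\|u\|_0$ over $u$, and put $\tilde r=r-X\tilde\beta$. Comparison with $u=0$, together with A.2, gives
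\[
\nn{\tilde r}\le\nn r,\qquad\|\tilde\beta\|_0\le s/\eta^2,\qquad\|\tilde\beta\|^2\le4s\lambda_n^2/\kappa .
\]
Comparison with $u=\tilde\beta+\langle X_j,\tilde r\rangle_ne_j$ gives $|\langle X_j,\tilde r\rangle_n|\le\eta\tau_0$ for all $j$. From now on we use the representation $y=X(\beta+\tilde\beta)+\tilde r+\varepsilon$, which changes neither the algorithm nor $V^m$. By (\ref{eq:tau0}), it satisfies $\|\xi\|_\infty\le(1/2-\eta)\tau_0$.

Apply Lemma \ref{lem:count} with $\tau=10\tau_0/c_0$, $\bar a=\beta_S$ and $\bar z=\beta-\beta_S+\tilde\beta$. We have $|T_0|\le Cs$ and $\tau\ge\lambda_n$. Note that $(|x+x'|\wedge h)^2\le2(|x|\wedge h)^2+2(|x'|\wedge h)^2$. By (\ref{eq:geom}), $\Gamma$ is thus at most twice the bound in Lemma \ref{lem:typical} plus $C\|\tilde\beta\|^2/\tau^2$. In both cases of the theorem, $\Gamma\le C\bar s$.

It follows that at most $C\bar s$ coordinates are in use at time $m(\tau)$. Lemma \ref{lem:basic}(b) then gives (\ref{eq:vm}). Lemma \ref{lem:stop} yields the error bound, and shows that at most $C\bar s$ further variables are selected before $\hat m$. The only random event used is that of A.3, so the conclusion is uniform in $\pi$ and $\beta$.
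\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lasso}]
Put $\vartheta=s\log(p)/n$ and $\delta=\vartheta^{\zeta_0}\log^8p$, so that $\delta\to0$. We have $s/M_0\precsim\vartheta$ and $R\precsim1/\vartheta$. Hence $\theta R^{1-\zeta_0}\precsim1$ and $\bar s\precsim s$. Since $\vartheta\log^4p\to0$, the conditions of Theorem \ref{thm:main} hold for large $n$.
\end{proof}

\subsection{Proof for Gaussian designs}

We combine Lemma \ref{lem:random} with the conditioning argument of Tropp and Gilbert (2007), in the form used for correlated designs by Wainwright (2009).

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Apply Lemma \ref{lem:random} to $\Sigma$ in place of $G$, with $M_0=p$, $b_i=w_i=1$ and $t=\kappa/(200\log p)$. The right-hand side of claim (3) is less than one, so the whole support $T$ is separated. Claim (2) with $h=1$ and $u=e_j$ gives $\sum_{k\in T}|E_{jk}|\le\kappa/8$ for all $j$. Hence $\Sigma_{TT}$ differs from the identity by a matrix with absolute row and column sums at most $\kappa/8$. For $j\notin T$, the vector $u_j=\Sigma_{TT}^{-1}\Sigma_{Tj}$ therefore satisfies
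\[
\|u_j\|_1\le\frac{c+\kappa/8}{1-\kappa/8}\le1-\frac{3\kappa}4 .
\]

Let $\tilde X_j$ be the centered columns before normalization. For $j\notin T$ we have $\tilde X_j=\tilde X_Tu_j+W_j$. Here $W_j$ is a centered Gaussian vector with covariance at most the identity, and it is independent of $(\tilde X_T,\varepsilon)$.

The singular values of an $(n-1)\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt{n-1}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Our assumptions imply $n\ge Cs\log p$. So with probability at least $1-C/p$, all $\nn{\tilde X_j}$ lie within $\kappa/8$ of one, and the smallest eigenvalue of $G_{TT}$ is at least $1/4$.

Consider the algorithm run on the columns in $T$ only. Its residuals $U^m$ are functions of $(\tilde X_T,\varepsilon)$. By a union bound, with probability at least $1-1/p$,
\[
|\langle W_j,U^m\rangle_n|\le4\nn{U^m}\sqrt{\log(p)/n}\qquad\text{for all }j\notin T\text{ and }m\le p^3 .
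\]
Put $\tau=16\tau_0/\kappa$ and $\bar\gamma_m=|\gamma_m|\vee\tau$. Lemma \ref{lem:basic}, applied to the design $X_T$, gives $v_m\le9s\bar\gamma_m^2$. It also gives $v_m-v_{m+1}\ge\nu\gamma_m^2/2$ for $m<m(\tau)$. For such $m$,
\[
\nu\tau^2/2\le v_m\le\Big(1-\frac{\nu}{18s}\Big)^mse^{2p}\lambda_n^2 .
\]
Hence $m(\tau)\le Csp\le p^3$.

For $j\notin T$ and $m\le m(\tau)$ we now obtain
\begin{align*}
(1-\kappa/8)\,|\langle X_j,U^m\rangle_n|
&\le(1-3\kappa/4)(1+\kappa/8)\bar\gamma_m+4\big(3\sqrt s\,\bar\gamma_m+\sigma_n\big)\sqrt{\log(p)/n}\\
&\le(1-3\kappa/8)\bar\gamma_m .
\end{align*}
In the last step we used $12\sqrt{s\log(p)/n}\le\kappa/8$ and $4\sigma_n\psi_n\le2\tau_0=\kappa\tau/8$. Thus $|\langle X_j,U^m\rangle_n|<\bar\gamma_m$. The run on all $p$ columns therefore coincides with the restricted run up to $m(\tau)$, and this time is the same for both. So (\ref{eq:vm}) holds with $\bar s=s$, and Lemma \ref{lem:stop} completes the proof.
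\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

P.~Bickel, Y.~Ritov and A.~Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics} 37.

J.~Bourgain and L.~Tzafriri (1987). Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel Journal of Mathematics} 57.

P.~B\"uhlmann (2006). Boosting for high-dimensional linear models. \emph{Annals of Statistics} 34.

P.~B\"uhlmann and B.~Yu (2003). Boosting with the $L_2$ loss: regression and classification. \emph{Journal of the American Statistical Association} 98.

E.~Cand\`es and Y.~Plan (2009). Near-ideal model selection by $\ell_1$ minimization. \emph{Annals of Statistics} 37.

K.~Davidson and S.~Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I. North-Holland.

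R.~DeVore and V.~Temlyakov (1996). Some remarks on greedy algorithms. \emph{Advances in Computational Mathematics} 5.

Y.~Freund and R.~Schapire (1997). A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences} 55.

J.~Friedman (2001). Greedy function approximation: a gradient boosting machine. \emph{Annals of Statistics} 29.

R.~Gribonval and P.~Vandergheynst (2006). On the exponential convergence of matching pursuits in quasi-incoherent dictionaries. \emph{IEEE Transactions on Information Theory} 52.

C.-K.~Ing (2020). Model selection for high-dimensional linear regression with dependent observations. \emph{Annals of Statistics} 48.

C.-K.~Ing and T.~L.~Lai (2011). A stepwise regression method and consistent model selection for high-dimensional sparse linear models. \emph{Statistica Sinica} 21.

J.~Klusowski and J.~Siegel (2023). Sharp convergence rates for matching pursuit. arXiv:2307.07679.

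M.~Ledoux and M.~Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

Y.~Luo, M.~Spindler and J.~Kueck (2016). High-dimensional $L_2$-Boosting: rate of convergence. arXiv:1602.08927. Theorem and table numbers refer to the revised arXiv version.

Y.~Luo, M.~Spindler and J.~Kueck (2025). High-dimensional $L_2$-Boosting: rate of convergence. \emph{Journal of Machine Learning Research} 26(89).

S.~Mallat and Z.~Zhang (1993). Matching pursuits with time-frequency dictionaries. \emph{IEEE Transactions on Signal Processing} 41.

M.~Rudelson and S.~Zhou (2013). Reconstruction from anisotropic random measurements. \emph{IEEE Transactions on Information Theory} 59.

K.~Schnass (2018). Average performance of orthogonal matching pursuit (OMP) for sparse approximation. \emph{IEEE Signal Processing Letters} 25.

B.~Stankewitz (2024). Early stopping for $L^2$-boosting in high-dimensional linear models. \emph{Annals of Statistics} 52.

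Y.~Su, J.~Li and Y.~Liu (2026). When does $\ell_2$-boosting overfit benignly? High-dimensional risk asymptotics and the $\ell_1$ implicit bias. arXiv:2605.06314.

J.~Tropp (2004). Greed is good: algorithmic results for sparse approximation. \emph{IEEE Transactions on Information Theory} 50.

J.~Tropp (2008). On the conditioning of random subdictionaries. \emph{Applied and Computational Harmonic Analysis} 25.

J.~Tropp and A.~Gilbert (2007). Signal recovery from random measurements via orthogonal matching pursuit. \emph{IEEE Transactions on Information Theory} 53.

M.~Vogt (2018). On the differences between $L_2$-Boosting and the Lasso. arXiv:1812.05421.

M.~Wainwright (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Transactions on Information Theory} 55.

\endgroup

\end{document}
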